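\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mb}{\overline{m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Brownian motions with unequal diffusivities in a truncated Weyl chamber}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
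We study $k$ independent Brownian motions that are required to keep their order, on the line or in an interval. Their diffusivities form a stationary ergodic sequence bounded away from zero and infinity, so that in general no reflection principle is available. We prove that the limit $k\to\infty$ is governed by a constant $\kappa\geq1$, which equals one only for identical motions. The non-collision exponent on the line, and the large-deviation rate function of the endpoints in the interval, are asymptotically $\kappa$ times the classical ones. In the interval, the rescaled distances of the low eigenvalues from the principal one converge to the integers, with the partition numbers as multiplicities. Linear statistics of the stationary conditioned motion have the Gaussian fluctuations of a $\beta$-ensemble with $\beta=2\kappa$.
\end{abstract}

\section{Introduction}\label{sec-intro}

\noindent This paper concerns the non-exit problem for a Weyl chamber, and for a truncated one, when the components of the motion diffuse at different speeds. Let $\sigma_1,\sigma_2,\ldots$ be positive numbers, let $B$ be a standard Brownian motion in $\R^k$, and put $X_i(t)=x_i+\sigma_iB_i(t)$ under $\P_x$. Write
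$$
W=\{x\in\R^k\colon x_1<\dots<x_k\},\qquad I=(0,\pi),\qquad D=W\cap I^k,
$$
and $\Delta=\sum_i\sigma_i^2\partial_i^2$. For fixed $k$ and $t\to\infty$,
\begin{equation}\label{asy}
\P_x(X_{[0,t]}\subset W)\sim h(x)\,t^{-\alpha_k/2},\qquad
\P_x(X_{[0,t]}\subset D)\sim \e^{-t\lambda_1}\psi(x)\int_D\psi .
\end{equation}
Here $h$ is positive and harmonic in $W$, vanishes on $\partial W$ and is homogeneous of degree $\alpha_k$, see \cite{BS}. Further, $\lambda_1<\lambda_2\leq\dots$ are the Dirichlet eigenvalues of $-\frac12\Delta$ in $D$, and $\psi>0$ is the normalised principal eigenfunction.

If $\sigma\equiv1$, all these objects are explicit. The function $h$ is a multiple of the Vandermonde determinant, and $\alpha_k=k(k-1)/2$ \cite{Gra}. K\"onig and Schmid \cite{KS}, whose interval is a translate of ours, showed that the eigenvalues are the numbers $\frac12\sum_il_i^2$ with integers $1\leq l_1<\dots<l_k$, and that
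\begin{equation}\label{explicit}
\psi(x)={\rm const}\cdot\prod_i\sin x_i\prod_{i<j}(\cos x_i-\cos x_j).
\end{equation}
From this they derived a large-deviation principle for the conditioned endpoints as $k\to\infty$.

These formulas rest on the reflection principle. For unequal $\sigma_i$, the chamber $W$ belongs to a reflection group only for some exceptional families, which are listed in \cite{Har}. This is the problem of {\it dissimilar vicious walkers}. It was solved for $k=3$ by Fisher and Gelfand \cite{FG}, and Cardy and Katori \cite{CK} treated general $k$ by a formal expansion around space dimension two. To our knowledge, no formula for $\alpha_k$ is known for $k\geq4$ and general $\sigma$, and its asymptotics in $k$ have not been determined.

Our first aim is to find these asymptotics, together with those of the bottom of the spectrum. The following assumption is in force throughout.

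\medskip
\noindent{\bf (A)} {\it The sequence $(\sigma_i)_{i\in\N}$ is stationary and ergodic, with values in a compact subinterval of $(0,\infty)$.}
\medskip

\noindent This covers i.i.d.\ sequences with such values and, by a uniform random shift, all periodic sequences. The $\sigma_i$ need not be close to each other. We write ${\bf E}$ for the expectation over the sequence, and put $m_i=\sigma_i^{-2}$ and $\mb={\bf E}m_1$. Let
$$
(n_1,n_2,\dots)=(0,1,2,2,3,3,3,4,4,4,4,4,\dots)
$$
be the sequence in which each $n\geq0$ occurs as often as it has partitions. The next statement summarises Theorems~\ref{thm-rates} and \ref{thm-spec}.

\begin{theorem}[Exit rates and spectrum]\label{thm-main}
Under {\rm(A)} there is a non-random $\kappa\in[1,\infty)$ such that, almost surely, as $k\to\infty$,
$$
\alpha_k\sim\frac{\kappa k^2}2,\qquad \lambda_1\sim\frac{\kappa^2k^3}{6\mb},\qquad
\frac{\lambda_l-\lambda_1}{k}\to\frac{\kappa}{\mb}\,n_l\quad\mbox{for each fixed }l.
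$$
Moreover, $\kappa=1$ if and only if $\sigma_1$ is almost surely constant.
\end{theorem}

Thus any inhomogeneity raises the non-collision exponent at leading order. Eliminating $\kappa$ and $\mb$ gives a relation between the two problems in \eqref{asy} that contains no parameter:
$$
\alpha_k\,(\lambda_2-\lambda_1)\sim3\lambda_1 .
$$

Our second aim is to describe the positions of the conditioned motions. At the level of large deviations, $\psi$ turns out to act as the $\kappa$-th power of \eqref{explicit}. For probability measures $\eta$ on $[-1,1]$, let
$$
R(\eta)=\frac12\iint\log|x-y|^{-1}\,\eta(\d x)\eta(\d y)-\frac12\log2
$$
be the rate function of \cite{KS}. The following is part of Theorem~\ref{thm-LDP}.

\begin{theorem}[Large-deviation principle]\label{thm-LDPshort}
Assume {\rm(A)}, and let $t_k,\ell_k>0$ satisfy $kt_k/\ell_k^2\to\infty$. Almost surely, and uniformly in $x\in\ell_kD$, the law of $\frac1k\sum_i\delta_{\cos(X_i(t_k)/\ell_k)}$ under $\P_x(\,\cdot\,|\,X_{[0,t_k]}\subset\ell_kD)$ satisfies a large-deviation principle with speed $k^2$ and rate function $\kappa R$.
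\end{theorem}

In particular, this empirical measure tends to the arcsine law. For $\sigma\equiv1$ and $t_k\geq16\ell_k^2$, the theorem is the type A principle of \cite{KS}.

The same power appears in the fluctuations. The motion conditioned to stay in $D$ forever has the invariant law $\mu=\psi^2\,\d x$. Put $f_n=\frac2\pi\int_0^\pi f(x)\cos(nx)\,\d x$. Theorem~\ref{thm-CLT} extends the next result to several times.

\begin{theorem}[Central limit theorem]\label{thm-CLTshort}
Assume {\rm(A)}. Almost surely, for every $f\in C^1[0,\pi]$, the law under $\mu$ of $\sum_if(x_i)$ minus its mean converges to the centred normal law with variance $\frac1{4\kappa}\sum_{n\geq1}nf_n^2$.
\end{theorem}

This is the variance of a one-cut $\beta$-ensemble \cite{Joh} with $\beta=2\kappa$, and every $\beta\geq2$ occurs. We bound $\kappa$ from both sides, but we have no formula for it. We do not treat local statistics, nor the fluctuations of the endpoints in Theorem~\ref{thm-LDPshort}.

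In physical terms, $-\frac12\Delta$ describes impenetrable quantum particles with masses $m_i$. Our results on the spectrum and the fluctuations confirm Haldane's harmonic-fluid prediction \cite{Hal} for this gas. Relations of Haldane's type were proved for small perturbations of solvable spin chains by Benfatto and Mastropietro \cite{BM}. Growing numbers of ordered random walks with a common, non-integrable step law were treated by Denisov, FitzGerald and Wachtel \cite{DFW}, in a regime where they are close to identical Brownian motions. Our model is scale invariant, so lowering the density does not bring it closer to a solvable one.

The large-deviation proof shows that the rate function is convex and computes its slope, which determines it by \cite{PSV}. The finer results use the derivative of the stochastic flow, in the tradition of Helffer and Sj\"ostrand \cite{HS} and Naddaf and Spencer \cite{NS}. That method draws its ellipticity from a strictly convex potential, and here there is no potential. The main new estimate, Proposition~\ref{prop-ell}, obtains ellipticity from the fact that $D$ has no obtuse dihedral angle. We combine it with an exact third-order sum rule, a relative of Puff's \cite{Puff}, to show that cosine statistics are approximate eigenfunctions. Approximate eigenfunctions were used for central limit theorems in \cite{LLW}. To exclude further eigenvalues we differentiate an eigenfunction, an idea taken from work on spectral gaps of log-concave measures \cite{BK}.

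Section~\ref{sec-rates} constructs $\kappa$ and finds the two exit rates. Section~\ref{sec-cond} contains the estimates on the conditioned motion. Sections~\ref{sec-LDP}, \ref{sec-CLT} and \ref{sec-spec} treat the large deviations, the fluctuations and the spectrum, in this order.

\section{Exit rates}\label{sec-rates}

\noindent In this section we compare the system with products of smaller ones. We give $\R^k$ the inner product $\langle u,w\rangle=\sum_im_iu_iw_i$, with norm $|\cdot|$ and gradient $\nabla F=(\sigma_i^2\partial_iF)_i$. In this geometry $\Delta$ is the Laplacian and $X$ is a standard Brownian motion. Constants $c,C>0$ do not depend on $k$ unless indicated, and $k$ is large. We write $\lambda=\lambda_1$, and on $D$ we put $x_0=0$ and $x_{k+1}=\pi$.

For an interval $\Lambda$ of indices, let $a(\Lambda)^3$ be the principal Dirichlet eigenvalue of $-\frac12\sum_{i\in\Lambda}\sigma_i^2\partial_i^2$ for ordered particles in $(0,1)$, with $a(\emptyset)=0$. In an interval of length $y$ the eigenvalue is $a(\Lambda)^3/y^2$. Freezing the coordinates with index outside $(i,l)$ therefore gives, for $\Psi\in H_0^1(W)$,
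\begin{equation}\label{wall}
\frac12\sum_{i<j<l}\sigma_j^2\int(\partial_j\Psi)^2\geq a\big((i,l)\big)^3\int\frac{\Psi^2}{(x_l-x_i)^2}.
\end{equation}
For $\Psi\in H_0^1(D)$ one may also take $i=0$ or $l=k+1$. We often use that, for $a,a',y,y'>0$,
\begin{equation}\label{holder}
\frac{a^3}{y^2}+\frac{a'^3}{y'^2}\geq\frac{(a+a')^3}{(y+y')^2},\qquad\mbox{with equality iff }\frac ay=\frac{a'}{y'}.
\end{equation}

\begin{lemma}[Almost additivity]\label{lem-add}
We have $c|\Lambda|\leq a(\Lambda)\leq C|\Lambda|$, and $|a(\Lambda\cup\Lambda')-a(\Lambda)-a(\Lambda')|\leq C$ for adjacent $\Lambda,\Lambda'$. There is a non-random $\theta>0$ such that, almost surely,
\begin{equation}\label{theta}
a\big((sk,s'k]\big)/k\to\theta(s'-s)\qquad\mbox{for all }0\leq s<s'\leq1.
\end{equation}
\end{lemma}

\begin{proof}
Put the two groups into disjoint intervals with lengths proportional to $a(\Lambda)$ and $a(\Lambda')$. This gives $a(\Lambda\cup\Lambda')\leq a(\Lambda)+a(\Lambda')$. If instead $\Lambda$ and $\Lambda'$ are separated by one index $i$, then \eqref{wall} and \eqref{holder} give $a(\Lambda\cup\{i\}\cup\Lambda')\geq a(\Lambda)+a(\Lambda')$. Since $a(\{i\})^3=\pi^2\sigma_i^2/2$, the first assertions follow. Kingman's theorem gives $a([1,k])/k\to\theta$, and almost additivity gives \eqref{theta}.
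\end{proof}

We define $\kappa>0$ and $\omega$ by
\begin{equation}\label{kappa}
\theta^3=\frac{\pi^2\kappa^2}{6\mb},\qquad\omega=\frac\kappa{\mb}.
\end{equation}
All almost sure statements below hold for every realisation that satisfies \eqref{theta} and $\frac1k\sum_{i\leq k}m_i\to\mb$. For such a realisation,
\begin{equation}\label{weak}
\int_0^1m_{\lceil sk\rceil}\,g(s)\,\d s\to\mb\int_0^1g,\quad\mbox{uniformly for $g$ in compact subsets of }L^1(0,1).
\end{equation}

To $x\in W$ we attach the profile $u_x(s)=x_{\lceil sk\rceil}$, $s\in(0,1)$, and $\|\cdot\|_2$ denotes the norm of $L^2(0,1)$. For non-decreasing $u\colon(0,1)\to\R$, put
$$
\cW(u)=\sup\sum_{p=1}^N\frac{(s_p-s_{p-1})^3}{(u(s_p)-u(s_{p-1}))^2},
$$
the supremum running over all $N$ and all continuity points $s_0<\dots<s_N$ of $u$.

\begin{lemma}[Energy of a profile]\label{lem-prof}
{\rm(i)} Let $\Psi_k\in H^1_0(W)$ be normalised, with barycentres $\bar x=\int x\Psi_k^2$. If $u_{\bar x}\to u$ at the continuity points of $u$, then
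$$
\liminf k^{-3}\,\tfrac12\textstyle\int|\nabla\Psi_k|^2\geq\theta^3\cW(u).
$$
{\rm(ii)} If $u$ is bounded and $\cW(u)<\infty$, there are normalised $\Psi_k\in C_c^\infty(W\cap(\inf u,\sup u)^k)$ such that $\|u_x-u\|_2\to0$ uniformly on their supports, and
$$
\limsup k^{-3}\,\tfrac12\textstyle\int|\nabla\Psi_k|^2\leq\theta^3\cW(u).
$$
\end{lemma}

\begin{proof}
For (i), apply \eqref{wall} between consecutive indices $\lceil s_pk\rceil$, then Jensen's inequality and \eqref{theta}. For (ii), extend $u$ continuously to $0$ and $1$, and take a partition $0=s_0<\dots<s_N=1$ by continuity points. Confine the particles with index in $(s_{p-1}k,s_pk]$ to $(u(s_{p-1}),u(s_p))$, and take the product of the principal eigenfunctions. Its energy satisfies the bound by \eqref{theta}. On its support, $\|u_x-u\|_2^2\leq C\max_p(s_p-s_{p-1})+o(1)$. Let the mesh tend to zero slowly, and approximate by smooth functions.
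\end{proof}

The lower bound on $\kappa$ needs a convexity property. It is contained in a theorem of Faifman and Polterovich \cite{FP} on convex bodies. We give a short proof from the following inequality of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}. If a law has a log-concave density with respect to the standard Gaussian measure, and a polynomial $q$ satisfies $\E\nabla q=0$ under it, then $\Var q\leq\frac12\E|\nabla q|^2$ (with the standard gradient and norm).

\begin{lemma}\label{lem-convex}
The eigenvalue $\lambda$ is a convex function of $(\log\sigma_1,\dots,\log\sigma_k)$.
\end{lemma}

\begin{proof}
Let $T$ be the compression of $\e^{\delta\Delta/2}$ to $L^2(D)$. Write ${\rm tr}\,T^N$ as an integral over the increments $\xi_1,\dots,\xi_N\in\R^k$ of a closed path:
$$
{\rm tr}\,T^N={\rm const}\cdot\prod_i\sigma_i^{-N}\int_{\{\sum_t\xi_t=0\}}\exp\Big(-\sum_{t,i}\frac{\xi_{t,i}^2}{2\delta\sigma_i^2}\Big)v(\xi)\,\d\xi .
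$$
Here $v(\xi)$ is the volume of the set of starting points for which the path lies in $D$. It is log-concave by Pr\'ekopa's theorem. It is also invariant under cyclic shifts, so each $\xi_t$ has mean zero under the normalised integrand.

Replace $\sigma_i$ by $\e^{-sb_i}\sigma_i$. In the variables $z_{t,i}=\xi_{t,i}/(\sqrt\delta\sigma_i)$, the second derivative of $\log{\rm tr}\,T^N$ at $s=0$ is $\Var q-\frac12\E|\nabla q|^2\leq0$, where $q=\sum_{t,i}b_iz_{t,i}^2$. Letting $N\to\infty$, we see that $-\log\|T\|$ is convex in $(\log\sigma_i)_i$.

Finally, $(1-\|T\|)/\delta$ is the minimum, over normalised functions supported in $D$, of the quadratic form with symbol $\delta^{-1}(1-\exp(-\frac\delta2\sum_i\sigma_i^2p_i^2))$. As $\delta\downarrow0$ these forms increase to the Dirichlet form, and the minimisers are relatively compact in $L^2$ by Riesz's criterion. Hence $-\delta^{-1}\log\|T\|\to\lambda$.
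\end{proof}

\begin{theorem}[Exit rates]\label{thm-rates}
Under {\rm(A)}, almost surely, $\lambda_1\sim\kappa^2k^3/(6\mb)$ and $\alpha_k\sim\kappa k^2/2$. Furthermore,
\begin{equation}\label{bounds}
{\bf E}[m_1]\,\e^{-{\bf E}\log m_1}\leq\kappa^2\leq{\bf E}[m_1]\,{\bf E}[1/m_1].
\end{equation}
In particular $\kappa\geq1$, with equality if and only if $\sigma_1$ is almost surely constant.
\end{theorem}

\begin{proof}
The first assertion restates \eqref{theta} and \eqref{kappa}. The eigenvalue $\lambda$ is concave in $(\sigma_i^2)_i$, as an infimum of linear functions, and convex in $(\log\sigma_i)_i$. By Jensen's inequality, ${\bf E}\lambda$ divided by $\frac12\sum_{i\leq k}i^2$ lies between $\exp({\bf E}\log\sigma_1^2)$ and ${\bf E}\sigma_1^2$. Bounded convergence gives \eqref{bounds}. The last assertion follows from the strict concavity of the logarithm.

The function $h(x)\e^{-k|x|^2/2}$ is a positive Dirichlet eigenfunction of $-\frac12\Delta+\frac12k^2|x|^2$ in $W$, with eigenvalue $k(\alpha_k+k/2)$. It is therefore the ground state. We claim that
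\begin{equation}\label{TF}
\frac{\alpha_k}{k^2}\to\inf_u\Big(\theta^3\cW(u)+\frac{\mb}2\|u\|_2^2\Big).
\end{equation}
Replacing $u(s)$ by $u(\delta+(1-2\delta)s)$ increases both terms by a factor at most $(1-2\delta)^{-3}$, so the infimum may be taken over bounded $u$. The upper bound in \eqref{TF} thus follows from Lemma~\ref{lem-prof}(ii) and \eqref{weak}.

By this bound and Jensen's inequality, the profiles of the barycentres $\bar x$ of the ground states are bounded in $L^2$. By Helly's theorem they converge, along subsequences, to some $u$ at its continuity points. Applying \eqref{weak} on compact subintervals of $(0,1)$ gives $\liminf|\bar x|^2/k\geq\mb\|u\|_2^2$. Together with Lemma~\ref{lem-prof}(i), this proves \eqref{TF}.

Optimising over multiples of $u$ shows that the infimum is a universal constant times $(\theta^3\mb)^{1/2}$, hence a universal constant times $\kappa$. The case $\sigma\equiv1$ shows that this constant is $\frac12$.
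\end{proof}

Since $\lambda$ is monotone and homogeneous in $\sigma$, the constant $\kappa$ is continuous under uniformly small changes of $\log\sigma_i$. By \eqref{bounds}, i.i.d.\ sequences with two values therefore realise every $\kappa\in[1,\infty)$.

\section{The conditioned motion}\label{sec-cond}

\noindent We now collect estimates on the motion conditioned never to leave $D$. In this section only the boundedness of $\log\sigma_i$ is used.

Write $\psi=\e^{-V}$. By Brascamp and Lieb \cite{BL}, the principal Dirichlet eigenfunction of a bounded convex domain is log-concave, so $V$ is convex. Its Hessian $A$, given by $(Aw)_i=\sigma_i^2\sum_l(\partial_i\partial_lV)w_l$, is symmetric and non-negative. The conditioned motion $Y$ solves $\d Y=\d X-\nabla V(Y)\,\d t$ and never reaches $\partial D$. It is reversible for $\mu=\psi^2\d x$, with semigroup
$$
P_t=\e^{-tL},\qquad L=-\tfrac12\Delta+\langle\nabla V,\nabla\,\cdot\,\rangle .
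$$
We write $\mu[\,\cdot\,]$ for expectations, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $q_t$ for the kernel of $P_t$ with respect to $\mu$. The eigenvalues of $L$ are $\lambda_l-\lambda$. Its form $\cE(F)=\frac12\mu[|\nabla F|^2]$ has domain $\{F\colon F\psi\in H_0^1(D)\}$, which contains all bounded, locally Lipschitz functions of finite energy, and
\begin{equation}\label{gs}
\tfrac12\textstyle\int|\nabla(F\psi)|^2=\lambda\|F\|^2+\cE(F).
\end{equation}
Put $\cD=\bigcup_{t>0}P_tL^2(\mu)$. For a vector field $w$, let $[w]=\max_i\sup_D|w_i|$. Let $J_t$ solve $\dot J_t=-A(Y_t)J_t$ with $J_0={\rm id}$.

The first lemma consists of standard arguments, which we go through because the drift is singular.

\begin{lemma}\label{lem-std}
{\rm(i)} We have $|\log q_t(x,y)|\leq Ck/t$ for all $x,y\in D$ and $t>0$. Also, $\sup|P_tF|+[\nabla P_tF]\leq C_{k,t}\|F\|$.

\noindent{\rm(ii)} If $F\in C^1(D)$ is Lipschitz and $Y$ is stationary, then
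\begin{equation}\label{inter}
\nabla P_tF(Y_t)=\E[J_t\nabla F(Y_0)\,|\,Y_t]\qquad\mbox{and}\qquad[\nabla P_tF]\leq[\nabla F].
\end{equation}
{\rm(iii)} If $F\in\cD$ and $w=\nabla F$, then
\begin{equation}\label{boch}
\sum_im_i\cE(w_i)+\mu[\langle w,Aw\rangle]\leq2\|LF\|^2.
\end{equation}
\end{lemma}

\begin{proof}
(i) We use the coupling proof \cite{ATW} of Wang's Harnack inequality. Start $Y$ from $x$. From $y$, run a second solution with the same noise and an extra drift of length $|x-y|/t$ pointing at $Y$, until they meet. By Girsanov's theorem it stays in $D$, and by convexity of $V$ they meet by time $t$. So $P_tF(y)=\E_x[MF(Y_t)]$, with a density $M$ that satisfies $\E M^2\leq\e^{|x-y|^2/t}$. As $|x-y|^2\leq Ck$, this gives
$$
(P_tF(y))^2\leq\e^{Ck/t}P_t(F^2)(x),\qquad|\nabla P_tF|\leq t^{-1/2}\sup|F|.
$$
Integrating the first bound over $x$ gives $q_{2t}(y,y)\leq\e^{Ck/t}$, and the same bound follows off the diagonal. Taking $F=q_t(y,\cdot)$ then gives $1\leq q_{2t}(y,y)^2\leq\e^{Ck/t}q_{2t}(x,y)$. This proves (i).

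(ii) The distance between two solutions with the same noise does not increase. Hence, up to time $t$, the solutions started near $x$ stay in a compact subset of $D$, and the flow has derivative $J_t$ at $x$. Dominated convergence gives $\nabla P_tF(x)=\E_x[J_t^*\nabla F(Y_t)]$. Time reversal turns $J_t^*$ into $J_t$, which proves the identity.

For the bound, let ${\bf 1}=(1,\dots,1)$. The set $\{(x,z)\in\R^{k+1}\colon x-z{\bf 1}\in\overline D\}$ is a sublattice, and the transition density of $X$ is log-supermodular. Log-supermodularity is preserved by products and by integrating out variables \cite{KR}. It therefore holds for $(x,z)\mapsto\P_x(X(jt/N)-z{\bf 1}\in\overline D,\ 0\leq j\leq N)$. Letting $N\to\infty$ and then $t\to\infty$, it holds for $\psi(x-z{\bf 1})$. So $A$ has non-positive off-diagonal entries and non-negative row sums, and $J_t$ is substochastic.

(iii) In $D$ we have $Lw+Aw=\nabla LF$. Testing with $\chi^2w$, for $\chi\in C_c^\infty(D)$, gives
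$$
\sum_im_i\cE(\chi w_i)+\mu[\chi^2\langle w,Aw\rangle]=\mu[\chi^2\langle w,\nabla LF\rangle]+\tfrac12\mu[|\nabla\chi|^2|w|^2].
$$
Since $\psi\leq C_k\,{\rm dist}(\cdot,\partial D)$, there are cut-offs $\chi\uparrow1$ with $\cE(\chi)\to0$. By (i), $w$ is bounded. Fatou's lemma now gives \eqref{boch}.
\end{proof}

Next we use the geometry of $D$. Its faces are the zero sets of the gaps $r_j=x_{j+1}-x_j$, $0\leq j\leq k$. For a vector $w$, put $d_jw=\langle\nabla r_j,w\rangle=w_{j+1}-w_j$, where $w_0=w_{k+1}=0$. The numbers $\gamma_j=|\nabla r_j|^2$ lie in $[c,C]$, and
\begin{equation}\label{angles}
\langle\nabla r_j,\nabla r_{j+1}\rangle=-\sigma_{j+1}^2,\qquad\langle\nabla r_j,\nabla r_l\rangle=0\quad\mbox{if }|j-l|\geq2.
\end{equation}

\begin{lemma}[Improved log-concavity]\label{lem-lift}
In $D$, for all $w\in\R^k$ and all $j$,
$$
\langle w,Aw\rangle\geq\frac12\sum_{j=0}^k\frac{(d_jw)^2}{r_j^2}\qquad\mbox{and}\qquad-Lr_j\leq\frac{\gamma_j}{r_j}.
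$$
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the set of even, or of odd, indices in $\{0,\dots,k\}$. By \eqref{angles}, the functions $\rho_j=r_j/\sqrt{\gamma_j}$, $j\in\mathcal J$, can be completed to orthonormal affine coordinates $(\rho,z)$. Each $r_l$ with $l\notin\mathcal J$ is affine and non-increasing in every $\rho_j$. Replace $\rho_j$ by $|y_j|$, with $y_j\in\R^3$. The set
$$
\widetilde D=\big\{(y,z)\colon r_l\big((|y_j|)_{j\in\mathcal J},z\big)>0\mbox{ for all }l\notin\mathcal J\big\}
$$
is then bounded, open and convex. Its principal eigenfunction $\widetilde\psi$ is log-concave and radial in each $y_j$, hence non-increasing in each $|y_j|$.

By the formula for the radial Laplacian in $\R^3$, the function $\widetilde\psi\prod_{j\in\mathcal J}\rho_j$ is a positive Dirichlet eigenfunction in $D$, so it is a multiple of $\psi$. Thus $\psi/\prod_{j\in\mathcal J}r_j$ is log-concave and non-increasing in each $\rho_j$. The first property gives $\langle w,Aw\rangle\geq\sum_{j\in\mathcal J}r_j^{-2}(d_jw)^2$, and we average over the two choices of $\mathcal J$. The second gives $-Lr_j=\langle\nabla\log\psi,\nabla r_j\rangle\leq\gamma_j/r_j$.
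\end{proof}

The gaps are of order $1/k$. The lemma therefore suggests only $A\geq c$, whereas the relaxation rate is of order $k$. The missing factor is supplied by the next estimate, which in effect bounds $A^2$ from below. Put
$$
Q(w)=\sum_{j=0}^k\gamma_j\,\frac{(d_jw)^2}{r_j^4}.
$$

\begin{proposition}[Ellipticity]\label{prop-ell}
For $F\in\cD$,
\begin{equation}\label{ell}
\int_0^\infty\mu[Q(\nabla P_tF)]\,\d t\leq8\,\mu[\langle\nabla F,A\nabla F\rangle]\leq16\|LF\|^2.
\end{equation}
\end{proposition}

\begin{proof}
Differentiating $\Delta V-|\nabla V|^2=2\lambda$ twice gives $-LA=A^2$, entry by entry. Let $Y$ be stationary and $w_t=J_t\nabla F(Y_0)$, so that $\dot w=-Aw$. By It\^o's formula, the drift of $\langle w_t,A(Y_t)w_t\rangle$ is $-|Aw|^2$.

Let $U_t=\sum_jr_j(Y_t)^{-2}(d_jw_t)^2$. By Lemma~\ref{lem-lift},
$$
-L(r_j^{-2})=3\gamma_jr_j^{-4}+2r_j^{-3}Lr_j\geq\gamma_jr_j^{-4}.
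$$
Hence the drift of $U$ is at least
$$
Q(w)-2\sum_j\frac{d_jw\;d_j(Aw)}{r_j^2}\geq\frac12Q(w)-2\sum_j\frac{(d_j(Aw))^2}{\gamma_j}\geq\frac12Q(w)-4|Aw|^2.
$$
The last step is Bessel's inequality, for even and for odd $j$.

The process $\langle w,Aw\rangle-\frac14U$ thus has drift at most $-\frac18Q(w)$. It is non-negative by Lemma~\ref{lem-lift}. Localising in compact subsets of $D$, we obtain
$$
\E\int_0^\infty Q(w_t)\,\d t\leq8\,\E\langle w_0,A(Y_0)w_0\rangle .
$$
Given $Y_t$, the form $Q$ is convex in $w$. So \eqref{inter} and Jensen's inequality give the first bound in \eqref{ell}, and \eqref{boch} gives the second.
\end{proof}

To use $Q$ we need moments of the gaps. Put $S=k^3\sum_jr_j^4$. By the Cauchy--Schwarz inequality, $|w|^2\leq Ck(\sum_j|d_jw|)^2\leq Ck^{-2}SQ(w)$. H\"older's inequality then gives, for any vector field $w$,
\begin{equation}\label{poinc}
\mu[|w|^2]\leq\big(Ck^{-2}\mu[Q(w)]\big)^{2/3}\mu[S^2|w|^2]^{1/3}.
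\end{equation}

\begin{lemma}[Bounds on eigenfunctions]\label{lem-mom}
Let $LF=\eps F$, with $\|F\|=1$ and $0\leq\eps\leq k^2$. Then
$$
\max_j\mu[F^2\e^{2kr_j}]\leq C,\qquad\mu[S^2|\nabla F|^2]\leq C(\eps+k),\qquad\mu[Q(\nabla F)]\leq32\eps^3.
$$
\end{lemma}

\begin{proof}
Apply \eqref{wall} to the index intervals $(0,j)$ and $(j+1,k+1)$. By \eqref{holder} and Lemma~\ref{lem-add}, every $\Psi\in H^1_0(D)$ satisfies
$$
\tfrac12\textstyle\int|\nabla\Psi|^2\geq\big(a([1,k])-C\big)^3\int(\pi-r_j)^{-2}\Psi^2 .
$$
By \eqref{gs}, this implies $\cE(G)\geq\mu[(ck^3r_j-Ck^2)G^2]$ for all $G$ in the form domain. For Lipschitz $\chi$, the eigenvalue equation gives
\begin{equation}\label{ims}
\cE(\chi F)=\eps\,\mu[\chi^2F^2]+\tfrac12\mu[F^2|\nabla\chi|^2].
\end{equation}
With $\chi=\e^{kr_j}$ we get $\mu[(kr_j-C)F^2\e^{2kr_j}]\leq0$, and the first bound follows.

Consequently $\mu[S^2F^2]\leq C$, and $\mu[F^2|\nabla S|^2]\leq C\sum_j\mu[F^2(kr_j)^6]\leq Ck$. The second bound is now \eqref{ims} with $\chi=S$. The third is \eqref{ell}.
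\end{proof}

\begin{corollary}[Order of the spectral gap]\label{cor-gap}
We have $\lambda_2-\lambda_1\geq ck$.
\end{corollary}

\begin{proof}
If $\eps=\lambda_2-\lambda_1\leq k^2$, then \eqref{poinc} and Lemma~\ref{lem-mom} give $2\eps\leq C(k^{-2}\eps^3)^{2/3}(\eps+k)^{1/3}$. That is, $k^4\leq C\eps^3(\eps+k)$.
\end{proof}

\section{Large deviations in high dimension}\label{sec-LDP}

\noindent We can now identify the rate function. For $\beta\in\{1,2\}$, let $\mu_\beta$ be the probability measure proportional to $\psi^\beta\d x$. Thus $\mu_1$ is the limiting law of the conditioned endpoint, and $\mu_2=\mu$.

\begin{theorem}[Large-deviation principle]\label{thm-LDP}
Under {\rm(A)}, almost surely, the law of $\frac1k\sum_i\delta_{\cos x_i}$ under $\mu_\beta$ satisfies a large-deviation principle in the weak topology, with speed $k^2$ and good rate function $\beta\kappa R$. If $kt_k/\ell_k^2\to\infty$, the principle with $\beta=1$ also holds for $X(t_k)/\ell_k$ conditioned on $\{X_{[0,t_k]}\subset\ell_kD\}$, uniformly in the starting point.
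\end{theorem}

We use the following theorem of P\'erez-Aros, Salas and Vilches \cite{PSV}. For a convex function $\Phi$ on a Hilbert space, let $|\partial\Phi|(u)$ be the least norm of a subgradient at $u$, or $\infty$ if there is none. If two proper, convex, lower semicontinuous functions are bounded below and have the same $|\partial\Phi|$, then they differ by a constant.

\begin{proof}
For the last assertion we may take $\ell_k=1$, by scaling. The conditional density of the endpoint is proportional to $q_{t_k}(x,y)\psi(y)$. By Lemma~\ref{lem-std}(i), it is within a factor $\e^{o(k^2)}$ of the density of $\mu_1$. So it is enough to treat $\mu_\beta$.

Let $\cK\subset L^2(0,1)$ be the compact convex set of non-decreasing functions with values in $[0,\pi]$. Let $\iota(u)$ be the image of Lebesgue measure under $\cos u$. Then $\iota$ is a homeomorphism from $\cK$ onto the probability measures on $[-1,1]$, and $\iota(u_x)$ is our empirical measure.

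\medskip
\noindent{\it Step 1: a convex rate function.} Put $\Phi_k(u_x)=k^{-2}(V(x)-\min V)$ for $x\in D$, and $\Phi_k=\infty$ elsewhere. Every subsequence has a further one along which $\Phi_k$ $\Gamma$-converges on $\cK$ to some $\Phi$. This means that $\liminf\Phi_k(u_k)\geq\Phi(u)$ whenever $u_k\to u$, and that $\Phi_k(u_k)\to\Phi(u)$ for some such sequence. The limit is convex and lower semicontinuous, with minimum $0$. We put $\Phi=\infty$ outside $\cK$.

For a normalised $G\in C_c^\infty(D)$ and $y\in D$, convexity and an integration by parts give
\begin{equation}\label{hwi}
\mu[G^2V]-V(y)\leq\mu[G^2\langle\nabla V,x-y\rangle]=\frac k2+\mu[G\langle\nabla G,x-y\rangle].
\end{equation}
Letting $G\to1$ gives $\mu[V]\leq\min V+k/2$. Hence $D_*=\{V\leq\min V+k\}$ has $\mu(D_*)\geq\frac12$. Comparison with the free heat kernel at time $1/\lambda$ gives $\psi^2\leq(C\lambda)^{k/2}$, so $D_*$ has volume at least $\e^{-Ck\log k}$.

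For any $x\in D$, the set $(1-\frac1k)x+\frac1kD_*$ also has volume at least $\e^{-Ck\log k}$. On it, $V\leq V(x)+k$, and the profiles are within $\pi/k$ of $u_x$. Moreover, $D$ has volume at most $\pi^k$. Volumes are thus negligible on the scale $\e^{k^2}$. Along the subsequence, $u_x$ therefore satisfies a large-deviation principle under $\mu_\beta$ with rate function $\beta\Phi$.

\medskip
\noindent{\it Step 2: its slope.} We claim that, on $\cK$,
\begin{equation}\label{slope}
|\partial\Phi|^2=2\mb\theta^3(\cW-\pi^{-2})=\tfrac13\kappa^2(\pi^2\cW-1).
\end{equation}
Let $\cW(u)<\infty$ and $\Phi(v)<\infty$. Apply \eqref{hwi} with $G\psi=\Psi_k$ from Lemma~\ref{lem-prof}(ii), and with points $y$ such that $u_y\to v$ and $\Phi_k(u_y)\to\Phi(v)$. By \eqref{gs}, $\cE(G)\leq k^3\theta^3(\cW(u)-\pi^{-2})+o(k^3)$. By \eqref{weak}, $|x-y|^2=k\mb\|u-v\|_2^2+o(k)$ on the support of $G$. The Cauchy--Schwarz inequality gives
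$$
\Phi(u)-\Phi(v)\leq\big(2\mb\theta^3(\cW(u)-\pi^{-2})\big)^{1/2}\|u-v\|_2 .
$$
By the Hahn--Banach theorem, this proves ``$\leq$'' in \eqref{slope}.

Conversely, let $p$ be a subgradient at $u$, and let $p_i$ be its average over $(\frac{i-1}k,\frac ik)$. Let $G$ be the normalised multiple of
$$
\exp\Big(\frac k{\mb}\sum_im_ip_ix_i-k^2\|u_x-u\|_2^2\Big).
$$
By \eqref{weak}, the exponent is $k^2(\int pu_x-\|u_x-u\|_2^2+o(1))$, uniformly in $x$. The function $v\mapsto\Phi(v)-\int pv+\|v-u\|_2^2$ has the unique minimiser $u$. By Step 1, $u_x\to u$ in probability under $G^2\mu$. Therefore
$$
\cE(G)=\tfrac12\mu[G^2|\nabla\log G|^2]=\frac{k^2}{2\mb^2}\sum_im_ip_i^2+o(k^3)=\frac{k^3\|p\|_2^2}{2\mb}+o(k^3).
$$
Lemma~\ref{lem-prof}(i) for $G\psi$ gives $\theta^3(\cW(u)-\pi^{-2})\leq\|p\|_2^2/(2\mb)$. This proves \eqref{slope}.

\medskip
\noindent{\it Step 3: identification.} By \eqref{slope} and \cite{PSV}, the function $\Phi/\kappa$ depends neither on the subsequence nor on $\sigma$. For $\sigma\equiv1$, formula \eqref{explicit} shows that under $\mu_1$ the points $\cos x_i$ have a density proportional to the Vandermonde determinant. This ensemble has rate function $R$, see \cite[Thm.~3.1]{ES} and \cite[Section 4]{KS}. Hence $\Phi=\kappa R\circ\iota$.
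\end{proof}

\section{Gaussian fluctuations}\label{sec-CLT}

\noindent In this section we show that the functions
$$
\zeta_n(x)=\sum_im_i\cos(nx_i),\qquad n\in\N,
$$
are approximate eigenfunctions of $L$. The weights $m_i$ make $\nabla\zeta_n$ tangent to all faces of $D$. Constants may now depend on $n$. Let $K_i=\frac12\sigma_i^2(\partial_iV)^2$, so that $\sum_i\mu[K_i]=\lambda$.

\begin{lemma}[Sum rule]\label{lem-sum}
Let $f(x)=\cos(nx)$, $F\in\cD$ and $w=\nabla F$. Then
\begin{equation}\label{sumrule}
\Big|\mu[\zeta_nL^3F]-3n^2\sum_i\mu[K_if'(x_i)w_i]\Big|\leq C\big(k^{3/2}\|LF\|+k^2[w]\big).
\end{equation}
\end{lemma}

\begin{proof}
First let $LF=\eps F$, and put $\Psi=F\psi$. We begin with the regularity at the boundary. Let $\varrho=\min_j(r_j+r_{j+1})$. By \eqref{angles}, $-\frac12\Delta(r_jr_{j+1})=\sigma_{j+1}^2$. As $\Delta\Psi$ is bounded, the maximum principle gives $\Psi=O(r_jr_{j+1})$ for each $j$, hence $\Psi=O(\varrho^2)$. Here the constants depend on $k$ and $\Psi$.

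A ball of radius $c\varrho(x)$ around $x\in\overline D$ meets only mutually orthogonal faces, and $\Psi$ extends to it by odd reflections. Interior estimates show that derivatives of order $l$ are $O(\varrho^{2-l})$. The same holds for $\psi$. We may therefore integrate by parts on $D\cap\{\varrho>\delta\}$ below. The contributions of $\{\varrho=\delta\}$ vanish as $\delta\downarrow0$.

In the $i$-th term of a sum, derivatives of $f$ are evaluated at $x_i$. With $H=-\frac12\Delta$ and $T=\sum_i(f'\partial_i+\frac12f'')$, we have the commutators
$$
H\zeta_n-\zeta_nH=-T,\qquad HT-TH=-\sum_i\sigma_i^2\big(\partial_if''\partial_i+\tfrac14f^{(4)}\big).
$$
Both $\zeta_n\psi$ and $T\psi$ vanish on $\partial D$. Green's formula, used twice, gives
\begin{equation}\label{second}
\eps^2\int\zeta_n\Psi\psi=-\sum_i\sigma_i^2\int f''\partial_i\Psi\,\partial_i\psi+\frac14\sum_i\sigma_i^2\int f^{(4)}\Psi\psi .
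\end{equation}
The functions $\partial_i\Psi$ and $\partial_i\psi$ solve the eigenvalue equations of $\Psi$ and $\psi$. A third use of Green's formula gives
\begin{equation}\label{third}
\eps\sum_i\sigma_i^2\int f''\partial_i\Psi\,\partial_i\psi=\frac12\sum_i\sigma_i^4\int f'''\big(\partial_i^2\Psi\,\partial_i\psi-\partial_i\Psi\,\partial_i^2\psi\big),
\end{equation}
provided that $\sum_i\sigma_i^2f''(\partial_\nu\partial_i\Psi\,\partial_i\psi-\partial_i\Psi\,\partial_\nu\partial_i\psi)$ vanishes on the faces, where $\nu$ is the normal. On $\{r_j=0\}$ only $i\in\{j,j+1\}$ contribute, and they have the same value of $f''$. Both gradients are normal there. So the sum equals $f''(x_j)(\partial_\nu^2\Psi\,\partial_\nu\psi-\partial_\nu\Psi\,\partial_\nu^2\psi)$, which is zero because both functions are odd across the face.

Insert $\Psi=F\psi$ in \eqref{third}. The bracket becomes
$$
\partial_i^2F\,\psi\,\partial_i\psi+2\,\partial_iF\,(\partial_i\psi)^2-\partial_iF\,\psi\,\partial_i^2\psi .
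$$
We integrate the last term by parts, using that $\psi\,\partial_iF\in H_0^1(D)$ by Lemma~\ref{lem-std}. Now multiply \eqref{second} by $\eps$, and note that $\eps\mu[Ff^{(4)}(x_i)]=\frac12\mu[f^{(5)}(x_i)w_i]$. The result is
$$
\mu[\zeta_nL^3F]=\sum_i\mu\Big[-3K_if'''w_i+\sigma_i^2\,\partial_iV\big(f'''\partial_iw_i+\tfrac12f^{(4)}w_i\big)+\tfrac18\sigma_i^2f^{(5)}w_i\Big].
$$
This identity is linear in $F$, so it holds for finite sums of eigenfunctions. We have $f'''=-n^2f'$ and $\sum_i\mu[(\partial_iV)^2]\leq Ck^3$. The Cauchy--Schwarz inequality and \eqref{boch} give \eqref{sumrule} for such sums. It extends to $\cD$ by Lemma~\ref{lem-std}(i).
\end{proof}

The next two lemmas allow us to replace $K_i$ and $m_i$ by their averages.

\begin{lemma}[Equipartition]\label{lem-equi}
If $\|G\|=1$ and $\cE(G)=o(k^3)$, then $\mu[G^2\sum_{i\leq sk}K_i]=s\lambda+o(k^3)$ for each $s\in[0,1]$. Moreover,
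\begin{equation}\label{lln}
\max_i\mu[(x_i-\pi i/k)^2]\to0.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi=G\psi$ has energy $\lambda+o(k^3)$. Let $0<s<1$, $l=\lceil sk\rceil$ and $y=\int x_l\Psi^2$. By \eqref{wall} and Jensen's inequality, the coordinates $i<l$ and $i>l$ carry energies at least
$$
(1+o(1))\frac{(\theta sk)^3}{y^2}\qquad\mbox{and}\qquad(1+o(1))\frac{(\theta(1-s)k)^3}{(\pi-y)^2}.
$$
By \eqref{holder} and its equality case, $y\to s\pi$, and the two energies are $s\lambda+o(k^3)$ and $(1-s)\lambda+o(k^3)$. Since $\int|\nabla\Psi-G\nabla\psi|^2=2\cE(G)$, the first assertion follows.

For $G=1$ we obtain $\mu[x_i]-\pi i/k\to0$, uniformly in $i$ by monotonicity. Finally, $\Var_\mu x_i\leq C/k$ by Corollary~\ref{cor-gap}.
\end{proof}

For fixed $N$, we call $\Lambda_p=((p-1)k/N,pk/N]\cap\N$, $1\leq p\leq N$, the {\it blocks}. Put $S_p=k^3\sum_{j\in\Lambda_p}r_j^4$. By the Cauchy--Schwarz and H\"older inequalities,
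\begin{equation}\label{osc}
\Big(\sum_{j\in\Lambda_p}|d_jw|\Big)^2\leq Ck^{-3}S_p\,Q(w),\qquad\sum_{j\in\Lambda_p}r_j\leq S_p^{1/4}.
\end{equation}

\begin{lemma}[Averaging]\label{lem-av}
Let $G=G_k\in C^1(D)$ satisfy $[\nabla G]\leq C$, and put $w^s=\nabla P_{s/k}G$. Let $g\in C^1[0,\pi]$ and $0<s_0<s_1$. For both choices $b_i=m_i/\mb-1$ and $b_i=kK_i/\lambda-1$,
$$
\int_{s_0}^{s_1}\Big|\frac1k\sum_i\mu[b_i\,g(x_i)w_i^s]\Big|\,\d s\to0.
$$
\end{lemma}

\begin{proof}
Since $\cE(G)\leq Ck$, the spectral theorem gives $\|LP_{s/k}G\|^2\leq Ck^2$ for $s\geq s_0$. Put $u_i=g(x_i)w_i^s$. By \eqref{inter}, \eqref{boch} and \eqref{ell},
$$
|u_i|\leq C,\qquad\sum_i\cE(u_i)\leq Ck^2,\qquad\int_{s_0}^{s_1}\mu[Q(w^s)]\,\d s\leq Ck^3.
$$
Let $M$ be the maximum of $|u_i-u_l|$ over all pairs $i,l$ in a common block. Then $M\leq C$ and $\cE(M)\leq Ck^2$. Lemma~\ref{lem-mom} with $F=1$ gives $\mu[S_p^2]\leq CN^{-2}$, hence $\mu[\max_pS_p]\leq CN^{-1/2}$. Since $|u_{j+1}-u_j|\leq C(|d_jw^s|+r_j)$, we conclude from \eqref{osc} that
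$$
\int_{s_0}^{s_1}\mu[M^2]\,\d s\leq C\int_{s_0}^{s_1}\mu[M]\,\d s\leq CN^{-1/8}.
$$
Writing $M\nabla\psi=\nabla(M\psi)-\psi\nabla M$ and using \eqref{gs}, we get
$$
\mu\Big[M^2\sum_iK_i\Big]\leq2\lambda\mu[M^2]+4\cE(M).
$$
For both choices of $b_i$, therefore, $\frac1k\sum_i\mu[|b_i|M]\leq C(\mu[M^2]+1/k)^{1/2}$. So we may replace each $u_i$ by its value at the first index of its block. This changes the integral by at most $CN^{-1/16}+o(1)$.

It remains to show that $\frac1k\mu[U\sum_{i\in\Lambda_p}b_i]\to0$ whenever $|U|\leq C$ and $\cE(U)\leq Ck^2$. For the first choice this follows from \eqref{weak}. For the second, apply Lemma~\ref{lem-equi} to the constant $1$ and to the normalised multiple of $(U+C+1)^{1/2}$. Finally, use bounded convergence in $s$ and let $N\to\infty$.
\end{proof}

Put $Z_n=\frac2{\mb}\sqrt{\kappa/n}\,(\zeta_n-\mu[\zeta_n])$. The functions $k^{-1}\langle\nabla Z_n,\nabla Z_l\rangle$ are uniformly bounded. By \eqref{weak} and \eqref{lln},
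\begin{equation}\label{bracket}
\frac1k\langle\nabla Z_n,\nabla Z_l\rangle=\frac{4\kappa\sqrt{nl}}{\mb^2k}\sum_im_i\sin(nx_i)\sin(lx_i)\to2n\omega\,\delta_{nl}\quad\mbox{in }L^2(\mu).
\end{equation}

\begin{proposition}[Approximate eigenfunctions]\label{prop-quasi}
For each $n$, the function $Z_n$ is in the domain of $L$, $\|Z_n\|\to1$, and $\|k^{-1}LZ_n-n\omega Z_n\|\to0$.
\end{proposition}

\begin{proof}
Let $\rho_k(\d z)$ be $z$ times the spectral measure of $L/k$ at $Z_n$. It is supported in $[c,\infty)$ by Corollary~\ref{cor-gap}, and its mass tends to $n\omega$ by \eqref{bracket}.

Apply Lemma~\ref{lem-sum} to $F=P_{s/k}\zeta_n$. Then $[w]\leq C$ by \eqref{inter}. For the finite number $y=\int z^2\e^{-sz}\rho_k(\d z)$ we obtain
$$
y\leq C+Ck^{-3/2}\|LF\|\leq C+Ck^{-1/2}(1+y)^{1/2},
$$
uniformly in $s>0$. Letting $s\downarrow0$ gives $\int z^2\rho_k(\d z)\leq C$. In particular, $Z_n$ is in the domain of $L$.

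Next combine Lemma~\ref{lem-sum} with both cases of Lemma~\ref{lem-av}. Up to errors $o(k^3)$ in $L^1([s_0,s_1],\d s)$,
$$
\mu[\zeta_nL^3F]=\frac{3n^2\lambda}{k\mb}\sum_im_i\mu[f'(x_i)w_i]=\frac{6n^2\lambda}{k\mb}\,\mu[\zeta_nLF]=(n\omega k)^2\mu[\zeta_nLF].
$$
Hence every weak limit point $\rho$ of $(\rho_k)$ satisfies
$$
\int\big(z^2-(n\omega)^2\big)\e^{-sz}\rho(\d z)=0\qquad\mbox{for all }s>0.
$$
By uniqueness of Laplace transforms, $\rho=n\omega\,\delta_{n\omega}$. The bound on the second moments allows us to pass to the limit in the integrals of $1/z$ and $(z-n\omega)^2/z$. These are the two claims.
\end{proof}

\begin{theorem}[Space-time fluctuations]\label{thm-CLT}
Assume {\rm(A)} and let $Y$ be stationary. Almost surely, the centred versions of $\sum_if(Y_i(s/k))$, indexed by $f\in C^1[0,\pi]$ and $s\in\R$, converge in finite-dimensional distributions to a centred Gaussian field $\xi$ with
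$$
{\rm Cov}\big(\xi_s(f),\xi_{s'}(g)\big)=\frac1{4\kappa}\sum_{n\geq1}n\,\e^{-n\omega|s-s'|}f_ng_n .
$$
\end{theorem}

\begin{proof}
Let $M_n$ be the martingale part of $s\mapsto Z_n(Y_{s/k})$. By It\^o's formula and Proposition~\ref{prop-quasi},
$$
Z_n(Y_{s/k})=\int_{-\infty}^s\e^{-n\omega(s-s')}\,\d M_n(s')+o(1)\quad\mbox{in }L^2 .
$$
A linear combination of such integrals is a stochastic integral whose bracket converges to a constant, by \eqref{bracket}. By the martingale central limit theorem, the processes $Z_n(Y_{s/k})$ converge jointly, in finite-dimensional distributions, to independent stationary Ornstein--Uhlenbeck processes with variance one and rates $n\omega$.

To remove the weights, let $G=\sum_i(m_i/\mb-1)\cos(nx_i)$. Then
$$
\Var_\mu G=\int_0^\infty k^{-1}\cE(G,P_{s/k}G)\,\d s .
$$
The integrand lies between $0$ and $C\e^{-cs}$ by Corollary~\ref{cor-gap}, and it has the form treated in Lemma~\ref{lem-av}. So $\Var_\mu G\to0$, which proves the theorem for cosine polynomials.

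For $f\in C^1[0,\pi]$, Corollary~\ref{cor-gap} and \eqref{lln} give $\limsup\Var_\mu\sum_if(x_i)\leq C\int_0^\pi f'^2$. The derivatives of cosine polynomials are dense in $L^2(0,\pi)$, and the general case follows.
\end{proof}

\section{The bottom of the spectrum}\label{sec-spec}

\noindent Functions of $Z=(Z_1,Z_2,\dots)$ produce all the eigenvalues announced in Theorem~\ref{thm-main}. It remains to show that there are no others. The derivatives of an additional eigenfunction would be additional states of strictly lower energy, and this cannot happen for the lowest one.

\begin{theorem}[Low-lying spectrum]\label{thm-spec}
Under {\rm(A)}, almost surely, $(\lambda_l-\lambda_1)/k\to\omega n_l$ for every $l\in\N$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the standard Gaussian product measure on $\R^{\N}$. The operator $\cN=\sum_nn(z_n\partial_n-\partial_n^2)$ in $L^2(\Gamma)$ is diagonalised by products of Hermite polynomials, and its ordered eigenvalues are $n_1,n_2,\dots$. The linear span $\cC$ of the spaces $C_c^\infty(\R^d)$, $d\in\N$, is a core for it. By the chain rule and Section~\ref{sec-CLT}, every $\phi\in\cC$ satisfies
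\begin{equation}\label{chain}
\|\phi(Z)\|\to\|\phi\|_{L^2(\Gamma)},\qquad\big\|(\omega k)^{-1}L(\phi(Z))-(\cN\phi)(Z)\big\|\to0.
\end{equation}
The min-max principle gives $\limsup(\lambda_l-\lambda_1)/(\omega k)\leq n_l$.

Let $F_1=1,F_2,\dots$ be orthonormal eigenfunctions of $L$, in the order of their eigenvalues. From any subsequence we can extract one along which, for all $l$ and all $\phi\in\cC$,
$$
(\lambda_l-\lambda_1)/(\omega k)\to\nu_l,\qquad\mu[F_l\,\phi(Z)]\to\Gamma[\phi_l\,\phi],
$$
for some $\nu_l\leq n_l$ and $\phi_l\in L^2(\Gamma)$. By \eqref{chain}, $\cN\phi_l=\nu_l\phi_l$. If the $\phi_l$ are linearly independent, then $\nu_l\geq n_l$ for all $l$, and we are done.

Otherwise, let $l$ be the first index for which $\phi_1,\dots,\phi_l$ are dependent, and put $\nu=\nu_l$. As $\phi_1=1$, we have $l\geq2$, so $\nu>0$ by Corollary~\ref{cor-gap}. Call a sequence $G=G_k$ {\it hidden} if $\|G\|\leq C$ and $\mu[G\phi(Z)]\to0$ for all $\phi\in\cC$. By tightness, it suffices to test with $\phi\in C_c^\infty(\R^d)$ for large $d$. Since different eigenspaces of $\cN$ are orthogonal, there is a hidden sequence
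$$
F=\sum_{p\leq l,\ \nu_p=\nu}c_pF_p,\qquad\sum_pc_p^2=1.
$$
Put $w=\nabla F$. By Lemma~\ref{lem-mom},
\begin{equation}\label{wb}
\mu[|w|^2]=2\nu\omega k+o(k),\qquad\mu[S^2|w|^2]\leq Ck,\qquad\mu[Q(w)]\leq Ck^3 .
\end{equation}

\noindent{\it Step 1: every hidden $G$ in the form domain satisfies}
\begin{equation}\label{hid}
\cE(G)\geq\nu\omega k\|G\|^2-o(k).
\end{equation}
Let $l'<l$ be the number of indices $p$ with $\nu_p<\nu$. The span of $\phi_1,\dots,\phi_{l'}$ has dimension $l'$. Approximate an orthonormal eigenbasis of it by elements of $\cC$, to within $\delta$ in the graph norm of $\cN$, and evaluate these at $Z$. By \eqref{chain} and $\nu_{l'}<\nu_{l'+1}=\nu$, we obtain $l'$ almost orthonormal functions within $O(\delta)$ of the span of $F_1,\dots,F_{l'}$.

The dimensions agree, so each $F_p$ with $p\leq l'$ is in turn within $O(\delta)$ of a bounded linear combination of these functions. As $\delta$ is arbitrary, $\mu[GF_p]\to0$ for $p\leq l'$. This proves \eqref{hid}.

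\medskip
\noindent{\it Step 2: block averages of $w$ are hidden.} Let $\phi\in C_c^\infty(\R^d)$ with $d\geq n$. By Proposition~\ref{prop-quasi} and \eqref{bracket},
$$
\begin{aligned}
\mu[\phi(Z)\langle\nabla Z_n,w\rangle]&=2\mu[F\phi(Z)LZ_n]-\mu[F\langle\nabla Z_n,\nabla(\phi(Z))\rangle]\\
&=2n\omega k\,\mu[F\,(z_n\phi-\partial_n\phi)(Z)]+o(k)=o(k).
\end{aligned}
$$
Thus $\frac1k\sum_im_ig(x_i)w_i$ is hidden for every sine polynomial $g$. Fix $N$ and a block $\Lambda_p$. By \eqref{lln} and \eqref{wb}, the $L^1(\mu)$-distance of this function from $\frac1k\sum_{i\in\Lambda_p}m_iw_i$ is at most
$$
C\,\|g-1_{(\pi(p-1)/N,\,\pi p/N)}\|_{L^2(0,\pi)}+o(1),
$$
which can be made arbitrarily small. The averages $\sum_{i\in\Lambda_p}m_iw_i/\sum_{i\in\Lambda_p}m_i$ are bounded in $L^2(\mu)$, so they are hidden.

\medskip
\noindent{\it Step 3: the contradiction.} Let $\Pi$ be the orthogonal projection of $\R^k$ onto the vectors that are constant on blocks. The components of $\Pi w$ are the averages from Step 2. By Jensen's inequality and \eqref{hid},
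$$
\sum_im_i\cE(w_i)\geq\sum_im_i\cE((\Pi w)_i)\geq\nu\omega k\,\mu[|\Pi w|^2]-o(k^2).
$$
Also $2\|LF\|^2=\nu\omega k\,\mu[|w|^2]+o(k^2)$. Hence \eqref{boch} gives
$$
\mu[\langle w,Aw\rangle]\leq\nu\omega k\,\mu[|w-\Pi w|^2]+o(k^2).
$$
By \eqref{osc}, $|w-\Pi w|^2\leq CN^{-1}k^{-2}SQ(w)$. H\"older's inequality, used as in \eqref{poinc}, and \eqref{wb} give $\mu[|w-\Pi w|^2]\leq CN^{-2/3}k$. Since $N$ is arbitrary,
\begin{equation}\label{small}
\mu[\langle w,Aw\rangle]=o(k^2).
\end{equation}

On the other hand, let $t\leq1/k$. Then $\mu[|\nabla P_tF|^2]\geq ck$, because $\nu>0$, and $\mu[S^2|\nabla P_tF|^2]\leq Ck$ by Lemma~\ref{lem-mom}. By \eqref{poinc}, $\mu[Q(\nabla P_tF)]\geq ck^3$. Proposition~\ref{prop-ell} now gives $\mu[\langle w,Aw\rangle]\geq ck^2$, which contradicts \eqref{small}.
\end{proof}

\end{document}
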